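# A Log-Free Law of Robustness for Two-Layer Networks via Correlated Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The law of robustness of Bubeck and Sellke implies that a two-layer network with $k$ neurons and polynomially bounded weights needs Lipschitz constant $\sqrt{n/k}$, up to a logarithm, to fit $n$ noisy samples. For Gaussian covariates we remove both the weight bound and the logarithm. The resulting inequality has an absolute constant and holds at every width and in every dimension $d\ge2$. Each neuron may have its own Lipschitz activation, chosen after seeing the data. This proves the conjecture of Bubeck, Li and Nagaraj for the Lipschitz constant on $\mathbb R^d$. The proof perturbs the neurons by correlated noise, which preserves the cancellations between them but leaves only $O(d)$ bits to describe per neuron.

## 1 Introduction

About $n/d$ neurons suffice to memorize $n$ generic points in dimension $d$. Bubeck, Li and Nagaraj [BLN21] conjectured that doing so robustly is much more expensive. Whatever its weights and its Lipschitz activation, a network with $k$ neurons that fits random labels should have Lipschitz constant at least $c\sqrt{n/k}$.

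The universal law of Bubeck and Sellke [BS21] gives this order up to a logarithmic factor, for a fixed activation and polynomially bounded weights. They show that a weight bound is necessary with three layers, and they leave the two-layer case open.

We prove the two-layer law with no weight bound and no logarithm. Let
$$\mathcal N_k=\Big\{x\mapsto\sum_{j=1}^k g_j(w_j\cdot x)\ :\ w_j\in\mathbb R^d,\ g_j:\mathbb R\to\mathbb R\text{ Lipschitz}\Big\}.$$
The Lipschitz constants of the $g_j$ are unrestricted. As in [BS21], $\mathrm{Lip}(f)$ denotes the Lipschitz constant on $\mathbb R^d$.

**Theorem 1** (Informal version of Theorem 3). *Let $(x_i,y_i)_{i\le n}$ be i.i.d., with $x_i\sim N(0,I_d/d)$, $y_i\in[-1,1]$ and $\sigma^2=\mathbb E\,\mathrm{Var}[y|x]>0$. With high probability, simultaneously for all $f\in\mathcal N_k$,*
$$\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2\le\sigma^2-\epsilon\quad\Longrightarrow\quad\mathrm{Lip}(f)\ge c\,\epsilon\sqrt{\frac nk}.$$

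**Remark 1.1.** The order $\sqrt{n/k}$ cannot be improved. Let $k\le n\le d/16$. With high probability there is a matrix $A$ with $Ax_i=e_i$ and $\|A\|\le2$. Take $M\in\{\pm1\}^{k\times n}$ with $\|M\|\le C\sqrt n$. Then
$$f(x)=-1+k^{-1}\|M\,\mathrm{diag}(1+y_i)\,Ax\|_1$$
lies in $\mathcal N_k$, interpolates the data, and has $\mathrm{Lip}(f)\le4C\sqrt{n/k}$.

**Remark 1.2.** The conjecture in [BLN21] is first stated for the Lipschitz constant on the unit sphere. The authors then single out the version on $\mathbb R^d$ as a mild weakening. We prove that version. Our argument uses $f$ far from the data, and it does not settle the stronger one. It also does not cover all the covariate distributions allowed in [BS21].

### 1.1 Related work

For arbitrary activations, [BLN21] proves $\mathrm{Lip}(f)\ge c\sqrt{d/k}$ when $n\ge d$. This matches the conjecture when $n\asymp d$.

The closest work is by Shmalo [Shm26]. For arbitrary weights and piecewise linear activations with boundedly many pieces, he proves the lower bound $c\epsilon\sqrt{n/(k\log(Cknd/\epsilon))}$. His bound holds already for the Lipschitz constant on a ball or sphere. For general Lipschitz activations he obtains the conjectured order at widths up to three, in certain ranges of $d$. His proof uses the fact that distinct kinks cannot cancel, and (3.1) below is an analogue for general activations. Extensions of [BS21] to other covariates, with bounded parameters, appear in [WHZ23, Pet26].

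Several of our ingredients are classical.

- Passing to gradients by Gaussian rotation is due to Maurey and Pisier [Pis86].
- Describing a network through noisy weights goes back to [HvC93].
- Sign counting for ridge functions appears in [Mai99], and covering bounds for polynomial images appear in [ZK23].
- Lemma 3.3 is a high-dimensional relative of Pitt's local nondeterminism [Pit78].
- The greedy step in Lemma 4.1 is an energy increment argument in the spirit of [FK99].

### 1.2 Gaussian tools

Throughout, $d\ge2$. The constants $c,C$ and those implicit in $\lesssim$ are absolute. We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, $Z$ for a standard Gaussian, and $h^\tau(x)=\mathbb E\,h(x+\sqrt\tau Z)$. We use Gaussian concentration and the inequalities of Dudley, Sudakov and Sudakov–Fernique in their standard forms [Ver18].

Let $H_\ell$ be the orthonormal Hermite polynomials. Cramér's inequality gives $|H_\ell|\le2$ on $[-1,1]$. The $\ell$-th Hermite coefficient of $h(u+\sqrt\tau Z)$ is $\sqrt{\tau^\ell/\ell!}\,(h^\tau)^{(\ell)}(u)$, so
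$$|(h^\tau)^{(\ell)}|\le\|h\|_\infty\sqrt{\ell!/\tau^\ell}.\tag{1.1}$$

On a Euclidean space, let $\mathcal H_\lambda$ be the reproducing kernel Hilbert space of $e^{-|y-y'|^2/2\lambda^2}$. Its feature map $\mathsf k_\lambda$ has unit norm and is $1/\lambda$-Lipschitz. Taking tensor products of such feature maps adds the values of $\lambda^{-2}$. For a unit vector $e$, a point $y_0$ and an integer $r\ge0$, the function
$$y\mapsto\frac{(\langle e,y-y_0\rangle/\lambda)^r}{\sqrt{r!}}\,e^{-|y-y_0|^2/2\lambda^2}\tag{1.2}$$
has norm one in $\mathcal H_\lambda$.

## 2 A gradient approach to the law of robustness

The proof in [BS21] rounds each parameter and takes a union bound. Since neurons may nearly cancel, the rounding must be very fine, and this produces the logarithm.

We instead count the possible *gradients* of a smoothed network at the data points. Gaussian rotation shows that these are only needed to constant accuracy. We will see that, at this accuracy, $O(kd)$ bits describe them.

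Let $\mathcal F$ consist of the $1$-Lipschitz $f\in\mathcal N_k$ with $\mathbb Ef(Z)=0$.

**Theorem 2.** *For independent $x_i\sim N(0,I_d)$ and every $a\in\mathbb R^n$,*
$$\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^na_if(x_i)\lesssim|a|\sqrt{kd}.$$

This follows from a deterministic estimate, proved in Sections 3 and 4. Let $m\ge0$ be the largest even integer with $d^m\le\sqrt k$.

**Proposition 2.1.** *Suppose that, for every unit vector $e$,*
$$\sum_ia_i^2\Big[1+(|x_i|^2/d)^{10}+(\langle e,x_i\rangle^2/m)^{m/2}\Big]\le1,\tag{2.1}$$
*where the last term is omitted if $m=0$. For $\tau,\alpha\in(0,1]$ put $S=2\alpha^{-11/10}\tau^{-1/2}$. Then every $\alpha$-separated subset of*
$$\mathcal G_\tau=\{(a_i\nabla f^\tau(x_i))_{i\le n}:f\in\mathcal F\}\subset\mathbb R^{nd}$$
*has log-cardinality $\lesssim kd\,S^{3/2}$.*

*Proof of Theorem 2.* Take $|a|=1$. Fewer than $k$ indices have $|a_i|>k^{-1/2}$. Since $|f(x)|\le|x|+\sqrt d$, they contribute $O(\sqrt{kd})$, and we discard them.

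Let $M$ be the supremum over $e$ of the left side of (2.1). For $m\ge2$,
$$\mathbb E\Big|\sum_ia_i^2(x_i^{\otimes m}-\mathbb Ex_i^{\otimes m})\Big|\le k^{-1/2}(d+2m)^{m/2}\le m^{m/2}.$$
Hence $\mathbb EM\lesssim1$. Apply Proposition 2.1 to $a/\sqrt M$, and then Dudley's inequality. For independent standard Gaussians $z_i$ this gives
$$\mathbb E\sup_{f\in\mathcal F}\sum_ia_i\langle\nabla f^\tau(tx_i),z_i\rangle\lesssim\tau^{-3/8}\sqrt{kd}\qquad(0\le t\le1).\tag{2.2}$$

Put $\theta_q=2^{-q}\pi/2$ and $P_qf(x)=\mathbb Ef(x\cos\theta_q+Z\sin\theta_q)$. For smooth Lipschitz $h$,
$$(I-P_q)h(x)=\mathbb E\int_0^{\theta_q}\big\langle\nabla h(x\cos\theta+Z\sin\theta),\,x\sin\theta-Z\cos\theta\big\rangle\,d\theta.$$
When $x$ is standard Gaussian, the two rotated vectors are independent standard Gaussians. The $P_q$ commute, so
$$f=\sum_{q\ge0}\big[(I-P_q)P_{q+1}f-(I-P_{q+1})P_qf\big].$$
The remainder after $q$ terms is at most $\theta_q(|x|+\sqrt d)$, uniformly over $\mathcal F$. By (2.2), the $q$-th term contributes $O(\theta_q^{1/4}\sqrt{kd})$ to the expected supremum. These bounds are summable. ∎

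We can now give the formal statement of the law.

**Theorem 3.** *Let the data be as in Theorem 1. Let $0<\epsilon\le\sigma^2$ and $\delta\in(0,1)$ satisfy $n\epsilon^2\ge C\log(2/\delta)$. With probability at least $1-\delta$, every $f\in\mathcal N_k$ with $\frac1n\sum_i(f(x_i)-y_i)^2\le\sigma^2-\epsilon$ satisfies*
$$\mathrm{Lip}(f)\ge c\max\left\{\epsilon\sqrt{\frac{nd}{kd+\log(2/\delta)}},\ \ \frac\epsilon\sigma\sqrt{\frac{nd}{kd+n}}\right\}.$$
*In particular, for independent uniform $\pm1$ labels, every interpolant in $\mathcal N_k$ has $\mathrm{Lip}(f)\ge c\sqrt{n/k}$, with probability at least $1-2e^{-c\min(n,kd)}$.*

*Proof.* We begin as in [BS21, Lemma 2.1]. Let $\zeta_i=y_i-\mathbb E[y_i|x_i]$, and let $\bar\zeta$ be their average. By Hoeffding's inequality, outside an event of probability $Ce^{-cn\epsilon^2}$,
$$\sigma^2-\tfrac\epsilon6\le\tfrac1n\sum_i\zeta_i^2\le2\sigma^2,\qquad\tfrac1n\sum_i\zeta_i\,\mathbb E[y_i|x_i]\ge-\tfrac\epsilon6,\qquad|\bar\zeta|\le\tfrac\epsilon{16}.$$
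Expanding the squared error gives $\sum_i\zeta_if(x_i)\ge n\epsilon/4$. The fit also forces $|\frac1n\sum_if(x_i)|\le2$. Therefore $\sum_i(\zeta_i-\bar\zeta)f(x_i)\ge n\epsilon/8$. Adding a constant to $f$ does not change this sum, so
$$\frac{n\epsilon}8\le\frac{\mathrm{Lip}(f)}{\sqrt d}X,\qquad X=\sup_{h\in\mathcal F}\sum_i(\zeta_i-\bar\zeta)h(\sqrt d\,x_i).$$

Theorem 2 and Gaussian concentration give, for fixed $a$ and $t>0$,
$$\mathbb E\exp\Big(t\sup_{h\in\mathcal F}\sum_ia_ih(\sqrt d\,x_i)\Big)\le\exp\big(Ct|a|\sqrt{kd}+t^2|a|^2/2\big).\tag{2.3}$$
Given the covariates, the $\zeta_i$ are independent, centered and bounded by $2$. By convexity, replacing them with independent uniform $\pm2$ variables can only increase $\mathbb Ee^{tX}$. Thus (2.3) yields $X\lesssim\sqrt{n(kd+\log(2/\delta))}$ with probability at least $1-\delta/2$. This gives the first bound.

Next apply (2.3) on a $1/2$-net of the unit sphere of $\mathbb R^n$. With probability at least $1-e^{-n}$ we get $\sup_h\sum_ih(\sqrt d\,x_i)^2\lesssim kd+n$. Cauchy–Schwarz then gives $X\lesssim\sigma\sqrt{n(kd+n)}$, which is the second bound. ∎

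## 3 Perturbing a two-layer network

We turn to Proposition 2.1. Set
$$N=2k,\qquad r=\lceil24\log N/\log d\rceil,\qquad B=2\alpha^{-1/10}.$$
By (2.1), deleting the indices with $|x_i|>B\sqrt d$ moves each element of $\mathcal G_\tau$ by less than $\alpha/1000$. We may therefore assume $|x_i|\le B\sqrt d$. It suffices to bound the largest log-cardinality $\mathcal E$ of an $\alpha/2$-separated subset.

This section proves the required bound up to a factor $\log(2r)$, which is constant for polynomial width. Section 4 removes that factor.

### 3.1 How much can neurons cancel?

Every $f\in\mathcal F$ has a representation
$$\nabla f(x)=b+\sum_{j=1}^Nh_j(v_j\cdot x)v_j,\qquad|v_j|=1,\quad\|h_j\|_\infty\le1,\tag{3.1}$$
with $v_{j+k}=-v_j$ and $h_{j+k}(u)=-h_j(-u)$.

To see this, normalize the $w_j$ and merge parallel neurons. Choose $z$ orthogonal to $w_j$ and to no other direction. Average $\nabla f^\tau(uw_j+tz)-\nabla f^\tau(u'w_j+tz)$ over $t\in[0,T]$. As $T\to\infty$ all terms but the $j$-th vanish, because each compares a bounded function with one of its shifts. Letting $\tau\to0$ shows that $g_j'$ has oscillation at most $2$. Now center each $g_j'$, split it equally between $\pm w_j$, and pad with zero neurons.

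The next lemma limits cancellation further, by comparing Gaussians of different widths.

**Lemma 3.1.** *For any $x\in\mathbb R^d$, $\tau>0$ and $\ell\ge1$, put $c_j=\sqrt{\tau^\ell/\ell!}\,(h_j^\tau)^{(\ell)}(v_j\cdot x)$. Then $|c_j|\le1$ and*
$$\sum_{q\ge0}(1+q)^{-25/16}\Big|\sum_jc_jv_j^{\otimes(\ell+1+q)}\Big|^2\lesssim\ell.$$

*Proof.* The first claim is (1.1). Define
$$T_M(t)=\sqrt{t^M/M!}\sum_j(h_j^t)^{(M)}(v_j\cdot x)v_j^{\otimes(M+1)}.$$
Parseval's identity for $\nabla f(x+\sqrt tZ)$ gives $\sum_{M\ge1}|T_M(t)|^2\le1$ for every $t>0$. This handles $q=0$. The terms with odd $q$ vanish by symmetry.

Let $q=2i\ge2$ and $M=\ell+2i$. The heat equation and integration by parts give
$$(h^\tau)^{(\ell)}=\frac{(-1/2)^i}{(i-1)!}\int_\tau^\infty(t-\tau)^{i-1}(h^t)^{(M)}\,dt.$$
The boundary terms at infinity vanish by (1.1). Substituting $t=\tau/U$ yields
$$\sum_jc_jv_j^{\otimes(M+1)}=(-1)^i\frac{\beta_M}{\beta_\ell}\,\mathbb E\,T_M(\tau/U_i),\qquad\beta_M=\frac{\sqrt{M!}}{2^{M/2}\Gamma(M/2)}\asymp M^{3/4},$$
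where $U_i\sim\mathrm{Beta}(\ell/2,i)$.

For $I\le i\le I+I/\ell$, the density of $U_i$ is at most $\prod_{p=I}^{i-1}(1+\frac{\ell}{2p})\le\sqrt e$ times that of $U_I$. By Jensen and Parseval, the squared norms in this range sum to $O(I^{3/2})$. The interval $[I,2I]$ is covered by $O(\ell)$ such ranges. Since $25/16>3/2$, summing over dyadic $I$ proves the lemma. ∎

### 3.2 A rough covariance

Define
$$F(z)=1-(1-z)^{3/4}=\sum_{q\ge1}F_qz^q,\qquad F_q\asymp q^{-7/4}.$$
Let $Q$ be the positive definite matrix with unit diagonal and off-diagonal entries $(1-N^{-4})\,v_j\cdot v_{j'}$. Set $K=F(Q)$, applied entrywise. Choose vectors $\Phi_1,\dots,\Phi_N$ with $\langle\Phi_j,\Phi_{j'}\rangle=1+K_{jj'}$. For scalar or vector coefficients $\mu_j$, write
$$\|\mu\|_\lambda=\Big|\sum_j\mu_j\otimes\mathsf k_\lambda(\Phi_j)\Big|.$$

**Lemma 3.2.**

1. *$K\succeq N^{-3}I$ and $K\succeq\frac12(v_j\cdot v_{j'})_{jj'}$.*
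2. *For $\nu\in\mathbb R^N$, we have $\|\nu\|_\lambda\lesssim(1+1/\lambda)\,|\sum_j\nu_j\Phi_j|$.*
3. *Let $c_j$ be as in Lemma 3.1, and let $\mu_j=c_jv_j^{\otimes(\ell+1)}$. Then*
$$\|\mu\|_\lambda\lesssim\sqrt\ell\,\lambda^{-3/4}\quad(\lambda\le1),\qquad\sum_{j,j'}c_jc_{j'}(v_j\cdot v_{j'})K_{jj'}^\ell\lesssim\ell^4.$$

*Proof.* A power series $P$ with nonnegative coefficients preserves positive semidefiniteness when applied entrywise. Moreover
$$P(Q)=\big(P((1-N^{-4})v_j\cdot v_{j'})\big)_{jj'}+\big(P(1)-P(1-N^{-4})\big)I.\tag{3.2}$$
Taking $P=F$ proves (1).

The Gram matrix of the $\mathsf k_\lambda(\Phi_j)$ is $P(Q)$ for $P(z)=e^{-t(1-z)^{3/4}}$, where $t=\lambda^{-2}$. The coefficients $P_q$ are nonnegative, and $P_0\le1$. For $q\ge1$, apply Cauchy's formula to $P-1$ and move the contour to the rays $z=1+\rho e^{\pm i\pi/3}$. We have $|P|\le1$ on these rays and to their left. Hence, for $\gamma\in\{3/4,1\}$,
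$$P_q\lesssim\int_0^\infty(t\rho^{3/4})^\gamma(1+\rho/2)^{-q-1}d\rho\lesssim t^\gamma q^{-1-3\gamma/4}.$$
The choice $\gamma=1$ proves (2). The choice $\gamma=3/4$, with Lemma 3.1, proves the first bound in (3). There the diagonal term of (3.2) contributes at most $N(tN^{-3})^{3/4}$.

For the second bound take $P=F^\ell$. Among $\ell$ positive integers with sum $\ell+q$, one is at least $1+q/\ell$. Since $F(1)=1$, the coefficient of $z^{\ell+q}$ is therefore $O(\ell^3(1+q)^{-7/4})$. Lemma 3.1 and (3.2) apply again. ∎

The best linear predictor of $\Phi_j$ from the other vectors may be expensive to describe. We show that a cheap one does almost as well.

**Lemma 3.3.** *There is a set $\mathcal L\subset\mathbb R^N$, depending only on $N$ and $d$, with $\log|\mathcal L|\lesssim d^{1/4}\log^3N$ and the following property. Let $j\notin A\subset[N]$, and let $\Delta=\mathrm{dist}(\Phi_j,\mathrm{span}\{\Phi_i:i\in A\})$. Then some $\beta\in\mathcal L$ supported on $A$ satisfies*
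$$\Big|\Phi_j-\sum_i\beta_i\Phi_i\Big|\le\min(\sqrt2,Cr\Delta).$$
*With $Cr\Delta\sqrt{\log N}$ in place of $Cr\Delta$, one may take $\beta$ to be zero or a coordinate vector.*

*Proof.* The choice $\beta=0$ always has error $\sqrt2$. Put $\lambda=C_1r^{1/4}\Delta$ with $C_1$ large. We may assume $\lambda<1$.

Choose $\nu$ supported on $A\cup\{j\}$ with $\nu_j=1$ and $|\sum_i\nu_i\Phi_i|=\Delta$. Lemma 3.2 gives $\|\nu\|_1\le N^3$ and
$$\Big|\sum_i\nu_i\chi(\Phi_i)\Big|\le\tfrac14r^{-1/4}\quad\text{whenever }\lambda'\ge\lambda\text{ and }\|\chi\|_{\mathcal H_{\lambda'}}\le1.\tag{3.3}$$
Apply this to the Gaussian bump centered at $\Phi_j$. It shows that some $i_0\in A$ has $|\Phi_{i_0}-\Phi_j|\le R_0:=4\lambda\sqrt{\log N}$. This proves the last assertion.

Call $i\in A$ *near* if $|\Phi_i-\Phi_j|\le R_1:=R_0(1+10\sqrt{\log N})$. Put $\Theta=10d^{1/8}$. We claim that $\Phi_j$ is within $\sqrt r\lambda$ of
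$$\mathcal K=\Phi_{i_0}+\Theta\,\mathrm{conv}\{\pm(\Phi_i-\Phi_{i_0}):i\text{ near}\}.$$
Otherwise, separation gives a unit vector $e$ with
$$D:=\langle e,\Phi_j-\Phi_{i_0}\rangle\ge\sqrt r\lambda+\Theta\max_{i\text{ near}}|\langle e,\Phi_i-\Phi_{i_0}\rangle|.$$
Note that $D\le R_0$. Let $\chi$ be the function (1.2) with length $\lambda'=D/\sqrt r$ and center $y_0=\Phi_j-De$.

- At $\Phi_j$ it equals $(r^re^{-r}/r!)^{1/2}\ge0.6\,r^{-1/4}$.
- At near points, $|\chi|\le(\sqrt e/\Theta)^r\le6^{-r}N^{-3}$.
- At the other points of $A$, we have $\rho:=|\Phi_i-y_0|/\lambda'\ge10\sqrt{r\log N}$. There $|\chi|\le2^{r/2}e^{-\rho^2/4}\le6^{-r}N^{-3}$.

These values contradict (3.3), which proves the claim.

We finish with Maurey's sampling argument. An average of $T$ independently sampled vertices approximates any given point of $\mathcal K$ with mean squared error at most $(2\Theta R_1)^2/T$. This is at most $\lambda^2$ for a fixed $T\lesssim d^{1/4}\log^2N$. There are at most $N(2N)^T$ resulting coefficient vectors. Let $\mathcal L$ consist of these and $0$. ∎

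### 3.3 Describing a network

A *description* of $f$ is a random message. Its *cost* is its Kullback–Leibler divergence from a reference law that does not depend on $f$. Appending a label from a fixed set of size $L$ costs at most $\log L$. Write $G=(a_i\nabla f^\tau(x_i))_i$.

**Lemma 3.4.** *Suppose each message determines a linear subspace of dimension at most $p$. Suppose each $f\in\mathcal F$ has a description of cost at most $H$ whose subspace is within $\alpha/8$ of $G$ with probability at least $1/2$. Then $\mathcal E\lesssim1+H+p\log(2/\alpha)$.*

*Proof.* By the data processing inequality, this event has reference probability at least $e^{-2H}/4$. By a volume bound, a subspace is within $\alpha/8$ of at most $(9/\alpha)^p$ points of an $\alpha/2$-separated subset of the unit ball. Sum the reference probabilities over that subset. ∎

Let $\kappa=c/(S\sqrt r)$ with $c$ small. Perturb the directions to
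$$p_j=v_j+\kappa\xi_j,\qquad(\xi_j)_{j\le N}\sim N(0,K\otimes I_d/d).$$
Put $\tau_i=\tau-\kappa^2|x_i|^2/d\in[3\tau/4,\tau]$, and define
$$G(p)=\Big(a_i\Big[b+\sum_jh_j^{\tau_i}(p_j\cdot x_i)v_j\Big]\Big)_{i\le n}.$$

**Lemma 3.5.** *With probability at least $0.9$, $|G(p)-G|\le\alpha/30$. For any $A\subset[N]$, the set $A$ and the vectors $(p_j)_{j\in A}$ can be sent at cost*
$$O\big(Nd+|A|\,(d\log(rS)+d^{1/4}\log^3N)\big).$$

*Proof.* The $i$-th bracket has mean $\nabla f^\tau(x_i)$. By its Hermite expansion, its total variance is
$$\sum_{\ell\ge1}\Big(\frac{\kappa^2|x_i|^2}{d\tau}\Big)^\ell\sum_{j,j'}c_jc_{j'}(v_j\cdot v_{j'})K_{jj'}^\ell,$$
where $c_j$ is defined by Lemma 3.1 at $(x_i,\tau,\ell)$. By Lemma 3.2(3), this is $O(\kappa^2B^2/\tau)=O(c^2\alpha^2)$. Markov's inequality proves the first claim.

Order $A$, and let $\Delta_j$ be the distance from $\Phi_j$ to the span of its predecessors. First send $A$. For each $j\in A$, send the predictor $\beta^{(j)}$ from Lemma 3.3 and the power of two $s_j\in[r\Delta_j,2r\Delta_j)$. The latter takes $O(\log N)$ values.

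Under the reference law, draw $p_j$ given its predecessors from $N(\sum_i\beta_i^{(j)}p_i,\,s_j^2I_d/d)$. Under the true law, Lemma 3.2(1) gives $\mathbb E|p_j-\sum_i\beta_i^{(j)}p_i|^2\lesssim s_j^2$. The divergence between these Gaussian laws is therefore at most
$$d\sum_{j\in A}\log(s_j/\kappa)-\frac d2\log\det K_A+O(|A|d).$$
Finally, $\prod_j\Delta_j^2=\det(K_A+\mathbf1\mathbf1^\top)\le(1+N^4)\det K_A$, which gives the stated cost. ∎

We need two more observations. First, fix any $N^4$ vectors $\nu\in\mathbb R^N$. Since $\kappa^2\log N\lesssim d$, Gaussian concentration and Lemma 3.2(1) show that, with probability at least $0.9$, all of them satisfy
$$\Big|\sum_j\nu_jp_j\Big|\lesssim\Big|\sum_j\nu_j\Phi_j\Big|.\tag{3.4}$$
Including the coordinate vectors ensures $|p_j|\lesssim1$.

Second, activations are cheap to describe. Suppose $\|h\|_\infty\le1$. By (1.1), a Taylor polynomial of degree $O(\log(2/\eta))$ approximates $h^{\tau/2}$ within $\eta/4$ on any interval of length $\sqrt\tau/2$. Round the coefficients on each such interval, and convolve the result with a Gaussian of variance $\tau_i-\tau/2$. This specifies all the $h^{\tau_i}$ within $\eta$ on $[-CB\sqrt d,CB\sqrt d]$, at cost
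$$O\Big(\tau^{-1/2}\big(B\sqrt d+\sqrt{\log(2/\eta)}\big)\log^2(2/\eta)\Big).\tag{3.5}$$
For $\eta=\alpha/(30N)$ and $\log N\le d^{1/4}$, this cost is $O(dS)$.

**Proposition 3.6.** *We have $\mathcal E\lesssim kd\,S^{5/4}\log(2r)$.*

*Proof.* Suppose first that $\log N\le d^{1/4}$. Send all the $p_j$ and all the rounded activations. In the formula for $G(p)$, let $b$ and the outer vectors $v_j$ vary freely. This defines a subspace of dimension at most $(N+1)d$. Lemmas 3.4 and 3.5 give $\mathcal E\lesssim Nd(S+\log(2r))$.

Suppose now that $\log N>d^{1/4}$. Then
$$\log N\lesssim r^2,\qquad d\lesssim r^8,\tag{3.6}$$
so we can afford a factor $\log d$.

Truncate the Fourier transform of the square root of the $N(0,\tau I_d)$ density to a ball, and square the resulting function. This gives a nonnegative radial kernel of mass at most one, within $\alpha/16$ of that density in $L^1$. Its spectrum has radius $\Omega\lesssim(\sqrt d+\sqrt{\log(2/\alpha)})/\sqrt\tau$.

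Convolve $\nabla f$ with this kernel. By Bernstein's inequality for band-limited functions, the $q$-th directional derivatives of the result are at most $\Omega^q$. Its Taylor polynomial of degree $D=\lceil CdS\rceil$ is thus within $\alpha/8$ of $\nabla f^\tau$ on $|x|\le B\sqrt d$. Both operations preserve the ridge form in (3.1). Hence $G$ is within $\alpha/8$ of the image of a fixed polynomial map, of degree $D+2$ in $p=O(kD)$ variables.

Warren's theorem [War68] states that $M\ge p$ polynomials of this degree in $p$ variables have at most $(4e(D+2)M/p)^p$ strict sign patterns. Consider $L$ points of the image that are $\alpha/4$-separated and have norm at most $2$. An affine functional with standard Gaussian coefficients separates a given pair with probability at least $c\alpha$. So $M=p+\lceil C\alpha^{-1}\log L\rceil$ functionals suffice to separate all pairs. Warren's bound then gives $\log L\lesssim p\log(2D/\alpha)$, which proves the claim. ∎

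## 4 Very wide networks

Proposition 3.6 implies Proposition 2.1 unless
$$r\ge r_0\qquad\text{and}\qquad S\le r^{1/10},\tag{4.1}$$
where $r_0$ is an absolute constant of our choice. Assume (4.1) from now on. Then $m\asymp r$.

We send only a small fraction of the directions, called *anchors*, and move every other neuron to a position predicted from them. Lemma 4.1 controls this movement up to a power of $r$. At this width we can also add all polynomials of degree about $m/4$ to the subspace. That gains more than any power of $r$.

### 4.1 Choosing anchors

**Lemma 4.1.** *For every $\Lambda\ge C$ there is a set $A$ of at most $2N/\Lambda$ anchors, and a partition of the other indices into groups, each with a leader, such that the following holds. Put $\Delta_j=\mathrm{dist}(\Phi_j,\mathrm{span}\{\Phi_i:i\in A\})$. Let $\psi$ map $[N]$ to a Euclidean space, and suppose that:*

- *$\psi$ vanishes on $A$;*
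- *$|\psi(j)|\le\Delta_j$ for every leader $j$;*
- *$|\psi(j)-\psi(j')|\le|\Phi_j-\Phi_{j'}|$ whenever $j,j'$ lie in the same group.*

*If $\|\mu\|_\lambda\le\lambda^{-3/4}$ for all $\lambda\le1$, then $|\sum_j\langle\psi(j),\mu_j\rangle|\lesssim\Lambda^5\sqrt N$.*

*Proof.* **Anchors.** Start with $A=\emptyset$. Keep adding an index as long as doing so decreases $\sum_j\Delta_j^{1/100}$ by at least $\Lambda$. This stops within $2N/\Lambda$ steps.

For $j\notin A$, let $\Delta_je_j$ be the component of $\Phi_j$ orthogonal to the anchors, with $|e_j|=1$. Lemma 3.2(1) ensures $\Delta_j>0$. Adding $j$ would multiply $\Delta_i^2$ by $1-\langle e_i,e_j\rangle^2$. The stopping rule therefore gives
$$\sum_{i:\Delta_i\ge s}\langle e_i,e_j\rangle^2\le\Lambda_s:=200\Lambda s^{-1/100}.\tag{4.2}$$

**Clusters.** For $s\in\{1,\frac12,\frac14,\dots\}$ put $D_s=\Lambda_s^3s$. An *$s$-cluster* is a connected component of the graph joining $i$ and $j$ when $|\Phi_i-\Phi_j|\le s$. We regard clusters at different levels as distinct.

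If $\Delta_j\ge D_s$, the $s$-cluster of $j$ has at most $2\Lambda_s$ points. Otherwise, more than $2\Lambda_s$ points lie within $2\Lambda_ss\le\Delta_j/10$ of $\Phi_j$. Each contributes more than $1/2$ to (4.2), which is impossible.

Call an $s$-cluster *free* if $\Delta_j\ge D_s$ at all its points. No $1$-cluster is free, and subclusters of free clusters are free. Call a free $s$-cluster a *root* if its parent $2s$-cluster is not free. On a root we have $\Delta_j\le4D_s$, since otherwise the size bound would make the parent free.

The roots partition $[N]\setminus A$, and they are our groups. Choose a representative $j_J$ in each free cluster $J$. The representatives of the roots are the leaders.

Set $\partial\psi(J)=\psi(j_J)$ for a root, and $\partial\psi(J)=\psi(j_J)-\psi(j_{\mathrm{parent}(J)})$ otherwise. Write $\mu(J)=\sum_{j\in J}\mu_j$. For any $\psi$ vanishing on $A$, telescoping gives
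$$\sum_j\langle\psi(j),\mu_j\rangle=\sum_{J\text{ free}}\langle\partial\psi(J),\mu(J)\rangle.\tag{4.3}$$
Our hypotheses give $|\partial\psi(J)|\le4D_s$ at level $s$. It thus suffices to bound the finite quantity
$$T=\sum_sD_s\sum_{J\text{ free at level }s}|\mu(J)|.$$

**Approximate indicators.** Let $J$ be free at level $s$. Write $e_J,\Delta_J,\Phi_J$ for the values at $j_J$. Define
$$u_J(y)=\frac{\langle e_J,y\rangle}{\Delta_J}e^{-|y-\Phi_J|^2/2D_s^2},\qquad\pi_J(y)=|\Pi_J\mathsf k_{s/\Lambda_s}(y)|^2,\qquad\chi_J=u_J^3\pi_J,$$
where $\Pi_J$ projects onto the span of the vectors $\mathsf k_{s/\Lambda_s}(\Phi_i)$, $i\in J$.

The function $u_J$ vanishes at the anchors and equals $1$ at $\Phi_J$. In $\mathcal H_{D_s}$ it represents the functional $u\mapsto u(\Phi_J)+(D_s^2/\Delta_J)\partial_{e_J}u(\Phi_J)$. For $J,J'$ at level $s$, this gives
$$|\langle u_J,u_{J'}\rangle|=e^{-|\Phi_J-\Phi_{J'}|^2/2D_s^2}\,\Big|\langle e_J,e_{J'}\rangle^2+\frac{D_s^2\langle e_J,e_{J'}\rangle}{\Delta_J\Delta_{J'}}\Big|\le2|\langle e_J,e_{J'}\rangle|.\tag{4.4}$$
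In particular, $u_J$ is bounded by $2$ and is $2/D_s$-Lipschitz. Using $\Delta_j\le\Delta_J+|\Phi_j-\Phi_J|$ and (4.2), we also get, at each level,
$$\sum_Ju_J(\Phi_j)^2\le\Lambda_s\min(2,\Delta_j/D_s)^2.\tag{4.5}$$

The function $\pi_J$ equals $1$ on $J$, and $\sqrt{\pi_J}$ is $\Lambda_s/s$-Lipschitz. We claim that
$$\pi_J(\Phi_j)\le e^{-\Lambda_s/4}\qquad(j\notin J).\tag{4.6}$$
Write $\mathsf k_{s/\Lambda_s}$ as the $|J|$-th tensor power of a wider feature map $\mathsf k$. For $i\in J$ put $\theta_i=\langle\mathsf k(\Phi_j),\mathsf k(\Phi_i)\rangle\le e^{-\Lambda_s/4}$. The vector $\bigotimes_{i\in J}(\mathsf k(\Phi_j)-\theta_i\mathsf k(\Phi_i))$ is orthogonal to the range of $\Pi_J$. Projecting onto it gives $1-\pi_J(\Phi_j)\ge\prod_i(1-\theta_i^2)$, and (4.6) follows.

The function $\chi_J$ is represented by $u_J^{\otimes3}\otimes\Pi_J$ in a Gaussian feature space of length $\lambda\asymp s/\Lambda_s$. By (4.2) and (4.4), the Gram matrix of these tensors has absolute row sums $O(\Lambda_s^2)$. Cauchy–Schwarz now gives
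$$\sum_sD_s\sum_J\Big|\sum_j\chi_J(\Phi_j)\mu_j\Big|\lesssim\sum_sD_s\sqrt N\,\Lambda_s(\Lambda_s/s)^{3/4}\lesssim\Lambda^5\sqrt N.\tag{4.7}$$

**Absorbing the errors.** Let $E_J(j)=\chi_J(\Phi_j)-\mathbf1_J(j)$. At each level $s$, the Lipschitz bounds together with (4.5) and (4.6) give three estimates:

- (a) $D_s\sum_J|E_J(j)|\lesssim\Lambda_ss$ for every $j$.
- (b) $D_s\sum_J|E_J(j)|\lesssim e^{-\Lambda_s/8}\Delta_j$ if $j$ lies in no free $s$-cluster.
- (c) $D_s\sum_J|E_J(j)-E_J(j')|\lesssim|\Phi_j-\Phi_{j'}|$ if $j,j'$ lie in the same $s$-cluster.

Indeed, on its own cluster $E_J=u_J^3-1$, which is $O(1/D_s)$-Lipschitz and vanishes at $j_J$. The other clusters contribute $O(\Lambda_se^{-\Lambda_s/4}\min(D_s,\Delta_j))$ to (a) and (b). They contribute $O(\Lambda_s^5e^{-\Lambda_s/8}|\Phi_j-\Phi_{j'}|)$ to (c).

Fix a free cluster $J'$ at level $s'$, and consider $\sum_sD_s\sum_J|\partial E_J(J')|$. By (a), the levels $s\le s'$ contribute $O(\Lambda_{s'}s')$. If $J'$ is a root, (b) bounds the other levels by $O(D_{s'}\sum_se^{-\Lambda_s/8})$. Otherwise, (c) bounds them by $O(\Lambda_{s'}s'\log(2/s'))$. For large $\Lambda$ the total is at most $D_{s'}/2$.

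Apply (4.3) to each $E_J$ and use (4.7). We obtain $T\le C\Lambda^5\sqrt N+T/2$, which proves the lemma. ∎

### 4.2 Proof of Proposition 2.1

Apply Lemma 4.1 with $\Lambda=r^{C_2}$, where $C_2$ is a large absolute constant. For each leader, choose a predictor $\beta$ supported on $A$ by Lemma 3.3. When $\log N>d^{1/4}$, use the version in which $\beta$ is zero or a coordinate vector. By (3.6), the error is at most $\min(\sqrt2,Cr^2\Delta_j)$ in both cases.

Set $\hat p_j=\sum_i\beta_ip_i$ throughout that leader's group, and set $\hat p_j=p_j$ on $A$. We work on the event (3.4) for all single points, pairwise differences and leaders' prediction errors. On this event, all $p_j$ and $\hat p_j$ lie in the centered ball $\mathbb B$ of some absolute radius $C_0\ge1$.

**Describing $G(\hat p)$.** By Lemma 3.5, sending the anchors costs $O(Nd)$.

If $\log N\le d^{1/4}$, also send each neuron's predictor and rounded activation, as in Proposition 3.6.

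Otherwise, merge the neurons that share an anchor. This leaves $|A|$ activations with values in $\mathbb R^d$, each bounded by $N$, together with a constant vector. Round their coordinates using (3.5) with $\eta=\alpha/(30N^2\sqrt d)$. By (3.6) this costs $|A|\,d\,r^{O(1)}$, which is $O(Nd)$ for large $C_2$.

In both cases, a message of cost $O(NdS)$ determines a subspace of dimension $O(Nd)$ within $\alpha/30$ of $G(\hat p)$. It remains to describe $G(p)-G(\hat p)$.

**A transport estimate.** Put $\bar h_j(u)=h_j^{\tau/2}(u)-h_j^{\tau/2}(0)$. We claim that, for every Lipschitz $\varphi:\mathbb B\to\mathbb R^d$,
$$\Big|\sum_j\bar h_j(u)\langle v_j,\varphi(p_j)-\varphi(\hat p_j)\rangle\Big|\lesssim r^2\Lambda^5\sqrt N\Big(\frac{1+u^2}\tau\Big)^{5/2}\mathrm{Lip}(\varphi).\tag{4.8}$$
Let $V=1+u^2$, and let $c_{j,\ell}$ be the coefficients of Lemma 3.1 at $x=0$ and variance $V$. Smoothing the Hermite expansion of $h_j$ gives
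$$\bar h_j(u)=\sum_{\ell\ge1}c_{j,\ell}\Big(1-\frac\tau{2V}\Big)^{\ell/2}\Big[H_\ell\Big(\frac u{\sqrt{V-\tau/2}}\Big)-H_\ell(0)\Big].$$
The bracket has absolute value at most $4$. For each $\ell$, apply Lemma 4.1 to
$$\mu_j=c_{j,\ell}v_j^{\otimes(\ell+1)},\qquad\psi(j)=v_j^{\otimes\ell}\otimes(\varphi(p_j)-\varphi(\hat p_j)).$$
By Lemma 3.2 and (3.4), its hypotheses hold after dividing $\mu$ by $C\sqrt\ell$ and $\psi$ by $Cr^2\ell\,\mathrm{Lip}(\varphi)$. Summing over $\ell$ proves (4.8).

**Removing polynomials.** Let $\gamma$ be the $N(0,\tau/4)$ density, and put $b_i^2=\tau/4-\kappa^2|x_i|^2/d$. The $i$-th block of $G(p)-G(\hat p)$ is
$$a_i\int\sum_j\bar h_j(u)\,\mathbb E\big[\gamma(p_j\cdot x_i+b_iZ-u)-\gamma(\hat p_j\cdot x_i+b_iZ-u)\big]v_j\,du.\tag{4.9}$$

Put $R=\lfloor m/4\rfloor$ and fix a large constant $C_3$. If $r_0$ is large enough, we can write $\gamma(t-u)=P_u(t)+\omega_u(t)$, where $P_u$ is a polynomial of degree at most $R$ and
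$$|\omega_u'(t)|+|\omega_u''(t)|\le(r+|u|)^{-C_3}\Big[1+\Big(\frac{|t|}{2C_0\sqrt m}\Big)^R\Big].\tag{4.10}$$

To check this, recall that $\tau\ge r^{-1/5}$ and $R\asymp m\asymp r$.

- Suppose $|u|\le r$. Discarding the frequencies above $\Omega=r^{1/4}$ changes the first two derivatives by $O(e^{-cr^{3/10}})$. Let $P_u$ be the degree $R$ Taylor polynomial at zero of what remains. For $q=1,2$, the $q$-th derivative of the Taylor remainder is at most $\Omega^{R+2}|t|^{R+1-q}/(R+1-q)!$. This gives (4.10), because $\Omega\sqrt m/R\to0$.
- Suppose $|u|>r$, and take $P_u=0$. For $|t|\le|u|/2$ the derivatives are $O(\tau^{-3/2}e^{-cu^2})$. Elsewhere they are $O(\tau^{-3/2}(2|t|/|u|)^R)$. Both bounds give (4.10).

Since $b_i^2$ is affine in $|x_i|^2$, the contribution of the $P_u$ to (4.9) has the form $a_iP(x_i)$. Here $P:\mathbb R^d\to\mathbb R^d$ is a polynomial of degree at most $R$. Such vectors form a fixed space of dimension at most $d(d+1)^R\le kd$, which we add to our subspace.

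**The remainder.** Let $\mathcal R\subset\mathbb R^{nd}$ be the set of all contributions of the $\omega_u$ to (4.9), over all $f$ and all outcomes in our event. Define
$$\Psi_u(p)=\big(a_i\,\mathbb E\,\omega_u(p\cdot x_i+b_iZ)\big)_{i\le n},\qquad\varphi_u(p)=\sum_i\Psi_u(p)_i\,z_i,$$
where the $z_i\in\mathbb R^d$ are independent standard Gaussians.

We have $2R+4\le m$. So (4.10), (2.1) and Hölder's inequality bound the first two derivatives of $\Psi_u$ on $\mathbb B$, in operator norm, by $O(m(r+|u|)^{-C_3})$. The map $(p,e,e')\mapsto D\Psi_u(p)e\otimes e'$ therefore has a Lipschitz constant of that order on $\{p\in\mathbb B,\ |e|,|e'|\le1\}\subset\mathbb R^{3d}$. Sudakov–Fernique gives
$$\mathbb E\,\mathrm{Lip}(\varphi_u|_{\mathbb B})\lesssim m(r+|u|)^{-C_3}\sqrt d.$$
Now apply (4.8) to $\varphi_u$ and integrate. For $C_3$ large compared with $C_2$,
$$\mathbb E\sup_{Y\in\mathcal R}\langle Y,z\rangle\lesssim r^3\Lambda^5\sqrt{Nd}\int\Big(\frac{1+u^2}\tau\Big)^{5/2}(r+|u|)^{-C_3}du\lesssim\frac{\sqrt{Nd}}r.$$

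Since $\alpha\ge1/r$, Sudakov's inequality gives an $\alpha/30$-net of $\mathcal R$ of log-cardinality $O(Nd)$. Append the nearest net point to the message, and add it to the subspace.

The final description costs $O(NdS)$, and its subspace has dimension $O(Nd)$. With probability at least $0.8$, this subspace is within $\alpha/10$ of $G$. Lemma 3.4 gives $\mathcal E\lesssim kdS$. This proves Proposition 2.1, and with it Theorems 2 and 3. ∎

## 5 Generalization perspective

Theorem 2 also shows that a Lipschitz two-layer network generalizes as if each neuron were a single parameter.

**Corollary 5.1.** *Let the data be as in Theorem 1. Let the loss $\ell(t,y)\in[0,1]$ be $1$-Lipschitz in $t$. With probability at least $1-\delta$, every $f\in\mathcal N_k$ with $\mathrm{Lip}(f)\le L$ and $|\mathbb Ef(x)|\le1$ satisfies*
$$\Big|\mathbb E\,\ell(f(x),y)-\frac1n\sum_i\ell(f(x_i),y_i)\Big|\lesssim L\sqrt{\frac kn}+\sqrt{\frac{\log(2/\delta)}n}.$$

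*Proof.* Apply Theorem 2 conditionally on random signs $a_i$. The class has Rademacher complexity $O(L\sqrt{k/n}+n^{-1/2})$. Symmetrization, contraction and McDiarmid's inequality complete the proof. ∎
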